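# Structural identifiability of the arguments of unknown functions in differential equation models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid differential equation models contain unknown functions that are learnt from data. The modeller decides beforehand which variables each function depends on, and these variables are often unobserved. We ask whether the observations themselves determine them, and show that generically they do. Suppose that a rational model contains an unknown function which affects the output and whose argument changes in time. Then any other such model that reproduces the output, with however many hidden states, has an unknown function whose argument locally determines the original one. For a single function of one variable, this holds against all rival models exactly when the function satisfies no algebraic differential equation. We use the result to extend the comparison of input–output coefficients to functions of hidden variables. We then show that any number of one-variable functions with distinct arguments are determined up to finitely many constants, even by one output. Finally, we characterise identifiability in feedback loops of any length, and in additive networks with unknown wiring and one uncalibrated sensor.

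## 1 Introduction

When part of a mechanism is poorly understood, it is increasingly common to leave it as an unknown function in an ordinary differential equation (ODE) model and to fit that function to data [3]. Loman, Browning and Baker [1] introduced structural functional identifiability to decide when ideal observations determine such a function. They later extended the analysis to unknown observation maps [2]. In both works, the variables on which each function depends are part of the given model.

Their examples show a pattern. A hidden variable that is not the argument of an unknown function can be mixed with other variables: in [1, Proposition 4.2(ii)], the alternative models replace $X_1$ by $X_1+\kappa X_2$. By contrast, a hidden variable that is the sole argument of an unknown function is only shifted [1, Proposition 6.2], rescaled [1, Proposition 5.2], or raised to a power [2, Proposition 3.11]. This suggests a question: **do the observations determine what an unknown function is a function of?** If they do not, a model with other hidden variables could explain the same data through a rate law that responds to a different quantity.

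To our knowledge, this question has not been considered. Realisation theory and the similarity transformation approach relate indistinguishable models by a change of state variables [4, 5], whose form must then be found model by model. Algorithms compute all observable quantities when the unknowns are scalar parameters [6]. Hidden units can be recovered from input–output behaviour in recurrent neural networks with a known activation function [7]. Unknown edge functions can be recovered in continuous-time networks when the graph is known and acyclic and the experimenter can excite or initialise every node [8]. Recent work on equation discovery identifies latent variables up to componentwise changes using interventions and an invertible observation of the whole state [9]. We assume no inputs, no knowledge of hidden initial conditions, and no agreement between the structures of the competing models.

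We make four contributions. First, we answer the question positively for generic functions in arbitrary rational models. Second, we derive a criterion for two choices of the unknowns to give the same outputs, which requires no inversion of the unknown functions. Third, we show that one-variable functions of different variables can be entangled only through finitely many constants. Finally, we apply these results to two model classes of arbitrary size.

The main proof combines two existing tools. One is the calculus of Kähler differentials [12], previously used for parameter identifiability [13]. The other is the removal of summands by successive directional derivatives, familiar from the theory of ridge functions [11].

## 2 Rival models: definitions and scope

We consider models
$$
\dot X=F(X;f,p),\qquad Y=H(X;f,p), \tag{2.1}
$$
with state $X\in\mathbb R^n$, output vector $Y$, parameters $p\in\mathbb R^m$, and unknown functions $f=(f_1(u_1),\dots,f_k(u_k))$. Each *argument* $u_j$ is a sub-vector of $X$. The maps $F$ and $H$ are rational in $X$, $p$ and the values $f_j(u_j)$. A function may therefore occur nonlinearly, in several equations, and in the observation map.

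A *choice* of the unknowns consists of $p$ and real analytic functions $f_j$ on an open box of states, with no denominator vanishing identically. We consider trajectories only where the denominators are non-zero.

A *rival* is any other model of this type,
$$
\dot Z=G(Z;g),\qquad Y=K(Z;g),\qquad g=(g_1(v_1),\dots,g_q(v_q)), \tag{2.2}
$$
with $Z\in\mathbb R^\nu$ and analytic $g$. We count its parameters among its states and give them zero derivative. An *alternative* is the special case in which the rival is (2.1) itself, with a second fixed choice $(\tilde f,\tilde p)$.

**Definition 2.1.** A rival *reproduces* $(f,p)$ if, for each $X(0)$ in some non-empty open set, some $Z(0)$ gives the same output for $t$ near zero. A *state map* is an analytic map $Z=\Phi(X)$, defined on an open box, that sends trajectories of (2.1) to trajectories of (2.2) with the same output.

Reproduction is weaker than the equality of all output trajectories required in [2].

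**Lemma 2.2.** *If $F(\cdot\,;f,p)\not\equiv0$, a rival reproduces $(f,p)$ if and only if a state map exists.*

Identifiability in [1] refers to a generic choice of the unknowns. We give this the following meaning.

**Definition 2.3.** A property holds for *generic* $(f,p)$ if there is a non-zero polynomial $\Delta$ in $X$, $p$ and finitely many derivatives $\partial^\alpha f_j(u_j)$ such that the property holds whenever $\Delta$ does not vanish identically in $X$.

The condition persists under small perturbations of $p$ and of the derivatives involved. Starting from any $f$, it is also met by almost every $p$ and almost every polynomial perturbation of $f$ of degree at most the order of $\Delta$.

Let $Y_r$ be the $r$th time derivative of the output, written using (2.1) as a rational function of $X$, $p$ and the symbols $\partial^\alpha f_j$.

**Definition 2.4.** The function $f_j$ is *active* if some $Y_r$ involves $f_j$ or one of its derivatives, and some component of $u_j$ has a non-zero right-hand side in (2.1).

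Section 3 states the main result and its limits. Section 4 turns it into a method, Section 5 bounds the non-identifiability that can remain, and Section 6 gives applications. All proofs are in Appendix A.

## 3 Identifiability of arguments for general models

### 3.1 Every rival contains the argument

**Theorem 3.1.** *Fix a model (2.1) and a rival (2.2). For generic $(f,p)$, the following holds for every choice of $g$ and every state map $\Phi$. For each active $f_j$ there is an index $l$ such that, near almost every point,*
$$
u_j=\psi(v_l\circ\Phi)
$$
*for some analytic map $\psi$. In particular, if $u_j$ and $v_l$ are single variables, then $v_l\circ\Phi=\varphi(u_j)$ with $\varphi$ non-constant.*

Neither model is assumed to be observable, and the rival's functions need not be generic. A rival can always give its functions redundant arguments, so in general we cannot also ask that $u_j$ determine $v_l$.

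Informally, a fine ripple in $f_j$ marks the output whenever a trajectory crosses a particular level set of $u_j$. To copy all such marks, the rival needs a function whose argument distinguishes the same level sets.

The theorem shows that a generic active function of one observed variable cannot be replaced by functions of the other observed variables, whatever hidden dynamics a fixed rival supplies. It also shows that a generic active function of $s$ variables cannot be replaced by functions of fewer than $s$ variables. The latter is a dynamical counterpart of classical non-representability results for superpositions, such as Ostrowski's [10]. Those results count variables, whereas Theorem 3.1 identifies them.

### 3.2 Necessity of the assumptions

An inactive function can be removed from the model. If no $Y_r$ involves it, we replace it by a constant, and if its argument does not move, we replace it by a constant state. Variation of the initial condition is also needed, since any one trajectory is reproduced by $\dot Z=1$, $Y=g(Z)$. For one function of one variable, we can describe the exceptional functions exactly.

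**Proposition 3.2.** *Suppose that the only unknown in (2.1) is an active function $f$ of one variable. For a given $f$, the conclusion of Theorem 3.1 holds against every rival if and only if there is no non-zero polynomial $P$ with $P(x,f(x),\dots,f^{(r)}(x))\equiv0$.*

Thus a Hill function, which satisfies such an equation, can be imitated by a sufficiently large rival with no unknown functions at all.

## 4 Determining identifiability when the arguments are hidden

In [1, 2], a hidden argument is eliminated by inverting the unknown function. This leads to functional equations that must be solved separately for each model. Theorem 3.1 allows us to hold the arguments fixed instead.

Write $X=(u,w)$, where $u\in\mathbb R^s$ collects all states that occur in some argument. For a choice $(f,p)$ and a value of $u$, let the *slice* $S(u)$ be the smallest complex algebraic set containing the values of $(Y_0,\dots,Y_n)$ as $w$ varies. Its equations are found by eliminating $w$, with $u$, $p$ and the values $\partial^\alpha f_j(u_j)$ treated as scalar parameters. We write $\tilde S$ for the slices of an alternative.

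**Theorem 4.1.** *Suppose that all unknown functions are active. For generic $(f,p)$ and any $(\tilde f,\tilde p)$, the following hold.*

(i) *If $(\tilde f,\tilde p)$ reproduces $(f,p)$, there is a local analytic diffeomorphism $\varphi$ of $\mathbb R^s$ such that*
$$
S(u)=\tilde S(\varphi(u)) \tag{4.1}
$$
*on a non-empty open set. If every function has a single argument, $\varphi$ permutes the coordinates and transforms each separately.*

(ii) *Conversely, (4.1) implies that $(\tilde f,\tilde p)$ reproduces $(f,p)$, provided its states $w$ may take complex values.*

As an illustration, consider the mutual activation loop of [1],
$$
\dot X_1=f(X_2)-cX_1,\qquad \dot X_2=X_1-dX_2,\qquad Y=X_1 .
$$
The slice at $X_2=u$ is the line
$$
Y_1+cY_0=f(u),\qquad Y_2+cY_1=f'(u)(Y_0-du).
$$
Comparing coefficients in (4.1), at points where $f'(u)\ne0$, gives
$$
\tilde c=c,\qquad \tilde f(\varphi(u))=f(u),\qquad \tilde f'(\varphi(u))=f'(u),\qquad \tilde d\,\varphi(u)=du .
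$$
The middle two relations force $\varphi'=1$. For $d\ne0$, the last then gives $\tilde d=d$ and $\varphi(u)=u$, so all unknowns are identifiable. This agrees with [1, Proposition 4.2(i)], which also determines the exceptional functions for this model.

## 5 The remaining forms of functional non-identifiability

### 5.1 Entanglement through finitely many constants

Unknown functions can compensate for one another [1, Section 5.1]. With many functions and one output, one might expect that some could be chosen freely and the others adjusted to match. This cannot happen for one-variable functions with distinct arguments.

**Theorem 5.1.** *Suppose that the unknown functions are $f_1(X_1),\dots,f_k(X_k)$, all active, and put $M=(k+1)(2n+m+1)$. For generic $(f,p)$, there are differential equations*
$$
P_j\bigl(x,\xi,\xi',\dots,\xi^{(M)}\bigr)=0,\qquad j=1,\dots,k, \tag{5.1}
$$
*with the following property. For every alternative $(\tilde f,\tilde p)$ and every state map to it, there is a permutation $\sigma$ of $\{1,\dots,k\}$ such that $\tilde X_{\sigma(j)}=\varphi_j(X_j)$ with $\varphi_j$ non-constant, and both $\varphi_j$ and $\tilde f_{\sigma(j)}\circ\varphi_j$ solve (5.1). Each $P_j$ is a non-zero polynomial in $\xi,\dots,\xi^{(M)}$, whose coefficients are analytic in $x$ and do not depend on the alternative.*

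The graph of each alternative function is therefore, locally, a curve whose two coordinates solve a fixed ODE. It depends on finitely many constants of integration.

Both restrictions on the arguments are needed. In $\dot X=f_1(X)+f_2(X)$, $Y=X$, an arbitrary function can be moved from $f_1$ to $f_2$. In $\dot X_1=1$, $\dot X_2=0$, $Y=f(X_1,X_2)$, the function $f(X_1+\rho(X_2),X_2)$ gives the same outputs for every analytic $\rho$.

### 5.2 Non-local intrinsic non-identifiability

The remaining ambiguity need not be a shift or rescaling, even when a single function is the only unknown. Consider
$$
\dot X_1=1,\qquad \dot X_2=X_3+f(X_1),\qquad \dot X_3=f(X_1)^2,\qquad Y=(X_1,X_2).
$$
The outputs are exactly the solutions of $\dot X_1=1$ and $\ddot X_2=f'(X_1)+f(X_1)^2$. The indistinguishable functions thus solve the Riccati equation $\tilde f'+\tilde f^2=f'+f^2$. By the classical solution formula, they are locally $f$ and
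$$
\tilde f(x)=f(x)+\frac{\chi(x)}{\kappa+\int_0^x\chi},\qquad \chi(x)=\exp\Bigl(-2\int_0^xf\Bigr),\qquad \kappa\in\mathbb R .
$$
Here the value of $\tilde f$ at one point depends on the values of $f$ over a whole interval.

## 6 Applications

In this section, all functions are analytic on $\mathbb R$, so identities that hold on an interval hold everywhere.

### 6.1 Feedback loops of any length

For $n\ge2$, consider a Goodwin-type loop [14] with unknown feedback,
$$
\dot X_1=f(X_n)-d_1X_1,\qquad \dot X_j=X_{j-1}-d_jX_j\quad(j=2,\dots,n),\qquad Y=X_i .
$$

**Proposition 6.1.** *For generic $(f,d)$, the alternatives that reproduce the outputs are as follows.*

(i) *If $i<n$, they are exactly those with $\tilde f=f$ and with the decay rates permuted within $\{d_1,\dots,d_i\}$ and within $\{d_{i+1},\dots,d_n\}$.*

(ii) *If $i=n$, they are exactly those for which, for some $\kappa\in\mathbb R$,*
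$$
\tilde f(x)=f(x)+\kappa x,\qquad \prod_j(\lambda+\tilde d_j)=\prod_j(\lambda+d_j)+\kappa\quad\text{for all }\lambda.
$$
*Every sufficiently small $\kappa$ occurs.*

The contrast found for two species in [1] therefore persists at every length. The only species that fails to identify $f$ is the one on which $f$ depends.

### 6.2 Additive networks with one uncalibrated sensor

Consider a directed graph on $n\ge2$ nodes, in which every node has a path to node 1 and receives an edge from some other node. Let
$$
\dot X_i=\sum_{j=1}^nf_{ij}(X_j),\qquad Y=h(X_1).
$$
For $j\ne i$, the function $f_{ij}$ is unknown if $j\to i$ is an edge and is zero otherwise. Each $f_{ii}$ is either an unknown function or a decay term $-d_iX_i$. The observation map $h$ is unknown. We compare this model with a rival that has no knowledge of the wiring:
$$
\dot Z_a=\sum_{b=1}^\nu g_{ab}(Z_b),\qquad Y=g_0(Z_1),\qquad \nu\le n .
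$$

**Proposition 6.2.** *For a generic choice of the unknowns, the rival reproduces the outputs if and only if $\nu=n$ and*
$$
g_{\sigma(i)\sigma(j)}(a_jx+b_j)=a_if_{ij}(x)+c_{ij},\qquad g_0(a_1x+b_1)=h(x),
$$
*for a permutation $\sigma$ fixing 1 and constants $a_j\neq0$, $b_j$ and $c_{ij}$ with $\sum_jc_{ij}=0$.*

One output thus determines the minimal number of species, the edges between them, and any linear decay rates. It also determines every interaction law, up to the labels, units and origins of the species and the allocation of constant terms. With linear interactions and $Y=X_1$, by comparison, the outputs generically determine only the characteristic polynomial of the interaction matrix.

## 7 Discussion

We have shown that the argument of a generic unknown function is determined by the observed behaviour, and must be represented in any model that reproduces that behaviour. This explains the pattern in the examples of [1, 2]. It also extends the analysis to models with unknown functions in both the dynamics and the observation map.

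The results concern analytic functions and exact data from an open set of initial conditions, and they say nothing about sensitivity to noise. We prove that the polynomial $\Delta$ exists but do not compute it, so a particular function may need separate analysis. Finally, Theorem 4.1(ii) is local and ignores inequality constraints. Positivity and boundary conditions can exclude further alternatives, as they do in [1, 2].

## Appendix A. Proofs

### A.1 Algebraic preliminaries

Let $A=\mathbb R[X,p,f_{j,\alpha}]$ be the polynomial ring in which the symbol $f_{j,\alpha}$ stands for $\partial^\alpha f_j(u_j)$, and let $\mathcal F$ be its field of fractions. The partial derivatives $\partial_1,\dots,\partial_n$ with respect to $X$ act on $\mathcal F$ by $\partial_ip=0$ and
$$
\partial_if_{j,\alpha}=\sum_a(\partial_iu_{j,a})f_{j,\alpha+e_a},
$$
where $e_a$ is a unit multi-index. Put $\nabla=(\partial_1,\dots,\partial_n)$ and $V=\sum_iF_i\partial_i$, so that $Y_r=V^rH$.

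The covector $\nabla Y_{r+1}$ is, componentwise, the Lie derivative of $\nabla Y_r$ along $V$. Hence the span of these gradients stops growing permanently at the first step where it fails to grow. It follows that
$$
\text{the components of every }\nabla Y_r\text{ lie in the }\mathcal F\text{-span of those of }\nabla Y_0,\dots,\nabla Y_{n-1}. \tag{A.1}
$$

A *match* is a field $\mathcal K\supseteq\mathcal F$, with commuting derivations extending the $\partial_i$, together with elements $z_1,\dots,z_\nu$ and $g_{l,\beta}$ such that
$$
\partial_ig_{l,\beta}=\sum_a(\partial_iv_{l,a})g_{l,\beta+e_a},\qquad Vz=G(z;g),\qquad H=K(z;g). \tag{A.2}
$$
Here $v_l$ is the relevant sub-vector of $z$, the maps $G$ and $K$ are evaluated at the $g_{l,0}$, and all denominators are non-zero. By induction, each $Y_r$ is then a real rational expression in $z$ and the $g_{l,\beta}$ with $|\beta|\le r$.

A state map $\Phi$ gives a solution of (A.2) in the field of quotients of analytic functions on its box. We evaluate $A$ at $(f,p)$ and take $z=\Phi$ and $g_{l,\beta}=(\partial^\beta g_l)(v_l\circ\Phi)$. This is a match if the evaluation is injective. The next lemma replaces injectivity by genericity.

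**Lemma A.1.** *Let $\mathcal S$ be a set of first-order statements about a field with $n$ derivations, with names for the elements of $A$ and for $z$ and the $g_{l,\beta}$. Suppose that every match satisfies some statement in $\mathcal S$. Then there is a finite subset $\mathcal S_0$ such that, for generic $(f,p)$, every choice of $g$ and every state map satisfy some statement in $\mathcal S_0$.*

*Proof.* Let $T$ be the theory asserting that the structure is a field with commuting derivations, that the naming of $A$ is a homomorphism of differential rings, and that (A.2) holds with the denominators of $F,H,G,K$ non-zero. A model of $T$ in which every non-zero element of $A$ remains non-zero is a match. Therefore
$$
T\cup\{a\ne0:a\in A\setminus\{0\}\}\cup\{\neg S:S\in\mathcal S\}
$$
has no model. By the compactness theorem [16], some finite subset has no model. Let $\Delta$ be the product of the elements $a$ whose inequations occur in this subset, and let $\mathcal S_0$ consist of the statements whose negations occur. A state map gives a model of $T$. If $\Delta\not\equiv0$, that model must satisfy a statement in $\mathcal S_0$. ∎

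We also use Kähler differentials. Let $\mathcal L\subseteq\mathcal K$ be a subfield closed under the $\partial_i$. The $\mathcal K$-vector space $\Omega_{\mathcal K/\mathcal L}$ is generated by symbols $\mathrm da$, subject to the sum and product rules and to $\mathrm d\mathcal L=0$. We need two standard facts.

- In characteristic zero, elements of $\mathcal K$ are algebraically independent over $\mathcal L$ if and only if their differentials are linearly independent [15, Theorem 16.14].
- Each $\partial_i$ acts additively on $\Omega_{\mathcal K/\mathcal L}$, with $\partial_i(a\,\mathrm db)=(\partial_ia)\,\mathrm db+a\,\mathrm d(\partial_ib)$ [12].

For $W=\sum_iW_i\partial_i$ with $W_i\in\mathcal K$, we define $W\omega=\sum_iW_i\partial_i\omega$.

### A.2 Proof of Lemma 2.2

We first record a selection principle. Let $R$ be the common zero set of a family of analytic functions on an open subset of $\mathbb R^n\times\mathbb R^\nu$. If the projection of $R$ to $\mathbb R^n$ is not a null set, then $R$ contains the graph of an analytic map on an open box.

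Indeed, $R$ is locally defined by finitely many of the functions, since the analytic functions on a compact box form a Noetherian ring [17]. It is therefore a countable union of analytic manifolds [18]. By Sard's theorem, the projection is a submersion at some point of one of them, and there it has a local analytic section.

Suppose that the rival reproduces $(f,p)$. Apply this principle to the pairs $(X,Z)$ at which all output derivatives agree, and call the resulting map $\Phi_0$. Take a small piece of hyperplane transverse to $V$ in its domain. Define $\Phi=\Phi_0$ on this piece, and extend $\Phi$ by following both flows for equal times. This is a state map. The converse is immediate. ∎

### A.3 Proof of Theorem 3.1

Fix a match and an active $f_j$. Let $\mathcal L\subset\mathcal F$ be generated over $\mathbb R$ by $X$, $p$ and all $f_{j',\alpha}$ with $j'\ne j$. In $\Omega_{\mathcal K/\mathcal L}$, put
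$$
\theta_\alpha=\mathrm df_{j,\alpha},\qquad \eta_{l,\beta}=\mathrm dg_{l,\beta}-\sum_ag_{l,\beta+e_a}\,\mathrm dv_{l,a}.
$$
Let $\Theta$ be the span of the $\theta_\alpha$, and let $E_l$ be the span of the $\eta_{l,\beta}$. For every $W$,
$$
W\theta_\alpha=\sum_a(Wu_{j,a})\theta_{\alpha+e_a},\qquad W\eta_{l,\beta}=\sum_a(Wv_{l,a})\eta_{l,\beta+e_a}. \tag{A.3}
$$
The first identity is immediate. For the second, we omit the index $l$ and use (A.2). The terms containing $\mathrm d(\partial_iv_a)$ cancel, leaving
$$
\partial_i\eta_\beta=\sum_b(\partial_iv_b)\,\mathrm dg_{\beta+e_b}-\sum_{a,b}(\partial_iv_b)\,g_{\beta+e_a+e_b}\,\mathrm dv_a=\sum_b(\partial_iv_b)\,\eta_{\beta+e_b}.
$$

*Step 1: if $Wu_j\ne0$ and $c\in\mathcal K$, then $W+c$ is injective on $\Theta$.*

The $f_{j,\alpha}$ are algebraically independent over $\mathcal L$, so the $\theta_\alpha$ are linearly independent. Identify $\Theta$ with the polynomial ring $\mathcal K[\zeta]$ by $\theta_\alpha\leftrightarrow\zeta^\alpha$. By (A.3), the operator $W+c$ multiplies the top-degree part of a polynomial by the non-zero linear form $\sum_a(Wu_{j,a})\zeta_a$. It therefore raises the degree of every non-zero element by exactly one.

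*Step 2: some non-zero combination $\omega\in\Theta$ of the components of the $\mathrm dY_r$ satisfies*
$$
\omega=\sum_l\omega_l,\qquad \omega_l\in\operatorname{span}\{\eta_{l,\beta}:|\beta|\le n+\nu\}. \tag{A.4}
$$

Every component of $\mathrm dY_r$ lies in $\Theta$. With $B=\sum_i(\partial F_i/\partial f_{j,0})\partial_i$, taking the differential of $Y_{r+1}=VY_r$ gives
$$
\mathrm dY_{r+1}=V\,\mathrm dY_r+(BY_r)\,\theta_0. \tag{A.5}
$$
Suppose that $\mathrm dY_0=\dots=\mathrm dY_n=0$. Then $BY_r=0$ for $r<n$, and hence for all $r$ by (A.1). It follows from (A.5) that every $\mathrm dY_r$ vanishes, which contradicts activity. So some scalar output $y$ has $\mathrm dy_r\neq0$ for some $r\le n$.

Activity also gives $Vu_j\ne0$. By Step 1 and (A.5), the $\nu+1$ elements $\mathrm dy_r,\dots,\mathrm dy_{r+\nu}$ have strictly increasing degrees, and so are linearly independent. Each is also a combination of $\mathrm dz_1,\dots,\mathrm dz_\nu$ and the $\eta_{l,\beta}$ with $|\beta|\le n+\nu$, because the output derivatives are rational expressions in $z$ and the corresponding $g_{l,\beta}$. Some non-trivial combination of these $\nu+1$ elements cancels the $\nu$ coefficients of $\mathrm dz$. This is the required $\omega$.

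*Step 3: for some $l$ with $\omega_l\ne0$, the gradients of the components of $u_j$ lie in the $\mathcal K$-span of those of $v_l$.*

Suppose not. For every $l$ with $\omega_l\neq0$, linear algebra gives $W_l$ with $W_lv_l=0$ and $W_lu_j\ne0$. By (A.3), $W_l$ annihilates every $\eta_{l,\beta}$.

Consider an element $\sum_{t=1}^Tc_t\eta_{l,\beta_t}$ with $c_1\ne0$. The operator $W_l-(W_lc_1)/c_1$ sends it to a combination with at most $T-1$ terms. Any given element of $E_l$ is therefore annihilated by a product of operators of the form $W_l+c$.

By (A.3), these operators preserve every $E_{l'}$. We may thus remove the summands of (A.4) one after another, and obtain a product of such operators that annihilates $\omega$. By Step 1, this product is injective on $\Theta$, which contradicts $\omega\ne0$.

*Conclusion.* Every match satisfies the first-order statement that, for each active $f_j$, the gradients of $u_j$ lie in the span of those of some $v_l$. By Lemma A.1, the same holds for generic $(f,p)$ and every state map. Outside a proper analytic subset, the coefficients of these linear combinations are analytic and $v_l\circ\Phi$ has constant rank. The constant rank theorem then gives $u_j=\psi(v_l\circ\Phi)$ locally.

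If $u_j$ and $v_l$ are single variables, the gradient of $v_l\circ\Phi$ is a non-zero multiple of that of $u_j$. Hence $v_l\circ\Phi$ is a non-constant function of $u_j$ alone. ∎

### A.4 Proof of Proposition 3.2

Suppose that $f$ satisfies no algebraic differential equation. Expanding an element of $A$ in the states other than the argument $u$ shows that evaluation at $f$ is injective. Every state map then gives a match, and Section A.3 applies directly.

Conversely, suppose that $P(x,f,\dots,f^{(r)})\equiv0$. Choose $r$ minimal, and then choose $P$ of minimal degree in its last variable. The derivative of $P$ with respect to that variable does not vanish identically along $f$. Differentiating the equation gives $f^{(r+1)}=R(x,f,\dots,f^{(r)})$ on an interval, with $R$ rational.

Replace $f(u)$ by a new state $\xi_0$, and add the equations $\dot\xi_i=\xi_{i+1}\dot u$ for $i<r$ and $\dot\xi_r=R(u,\xi_0,\dots,\xi_r)\dot u$. With initial values $\xi_i=f^{(i)}(u)$, this rival reproduces the outputs. It has no unknown function, so the conclusion of Theorem 3.1 fails. ∎

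### A.5 Proof of Theorem 4.1

*Part (i).* Take a state map $\Phi$. By Theorem 3.1, the $s$ independent gradients of the components of $u$ lie in the span of the $s$ gradients of $u\circ\Phi$. The two spans are therefore equal. On a smaller box, $u\circ\Phi=\varphi(u)$ for a diffeomorphism $\varphi$. If all arguments are single variables, each coordinate of $u$ is the only variable in some component of $\varphi$, which gives the stated form.

For fixed $u$, the point $(Y_0,\dots,Y_n)$ lies in $\tilde S(\varphi(u))$ for an open set of $w$. Hence $S(u)\subseteq\tilde S(\varphi(u))$. Both sets are irreducible, being closures of images of rational maps.

Neither dimension exceeds the rank over $\mathcal F$ of the Jacobian of $(Y_0,\dots,Y_n)$ with respect to $w$. For generic $(f,p)$, and after shrinking the box, a minor of this size is nowhere zero. Thus $S(u)$ attains this dimension, and the inclusion is an equality.

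*Part (ii).* Fix a value of $u$ for which (4.1) holds and the slice is non-empty. By Chevalley's theorem, the values of $(\tilde Y_0,\dots,\tilde Y_n)$ at $(\varphi(u),\tilde w)$, for complex $\tilde w$, cover $S(u)$ apart from a proper algebraic subset. So almost every real $w$ has a partner $\tilde w$ with the same output derivatives up to order $n$.

Apply Fubini's theorem and the selection principle of Section A.2 to the real and imaginary parts of $\tilde w$. We obtain an analytic map $\Phi=(\varphi(u),\tilde w(X))$ with $Y_r=\tilde Y_r\circ\Phi$ for $r\le n$.

Let $\rho$ be the rank over $\mathcal F$ of all the $\nabla Y_r$. No choice of the unknowns exceeds this rank at any point. By (A.1) and genericity, $\nabla Y_0,\dots,\nabla Y_{n-1}$ attain it on a smaller box. By the chain rule, so do $\nabla\tilde Y_0,\dots,\nabla\tilde Y_{n-1}$ at $\Phi(X)$, and these therefore span every $\nabla\tilde Y_r$ there.

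Let $\tilde F$ be the alternative's right-hand side, and put $\varepsilon=V\Phi-\tilde F\circ\Phi$. Then
$$
(\nabla\tilde Y_r\circ\Phi)\,\varepsilon=V(\tilde Y_r\circ\Phi)-\tilde Y_{r+1}\circ\Phi .
$$
The right-hand side vanishes for $r<n$, so the left-hand side vanishes for all $r$. By induction, $Y_r=\tilde Y_r\circ\Phi$ for all $r$. The functions $\tilde f$ extend holomorphically near $\varphi(u)$, so both outputs are analytic in time, and they agree. ∎

### A.6 Proof of Theorem 5.1

Take the model as its own rival, so that $\nu=n+m$, and put $N=n+\nu$. Fix a match.

For each $j$, Step 3 of Section A.3 gives an index $\sigma(j)$ with $\omega_{\sigma(j)}\ne0$ and
$$
\partial_jv_{\sigma(j)}\ne0,\qquad \partial_iv_{\sigma(j)}=0\quad(i\ne j).
$$
These conditions make $\sigma$ injective, and hence a permutation. By (A.3), $\partial_j\eta_{l,\beta}=0$ whenever $l\ne\sigma(j)$.

Map the relation (A.4) for $f_j$ into $\Omega_{\mathcal K/\mathcal F}$. This map commutes with the $\partial_i$, and it sends $\omega$ to zero because the $Y_r$ lie in $\mathcal F$. We obtain
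$$
\sum_{\beta=0}^{b}c_\beta\,\eta_{\sigma(j),\beta}+\sum_{l\ne\sigma(j)}\omega_l=0,\qquad c_b\ne0,\quad b\le N. \tag{A.6}
$$
Let $E\subseteq\Omega_{\mathcal K/\mathcal F}$ be the span of all $\eta_{l,\beta}$ with $\beta\le N$. Apply $\partial_j^t$ to (A.6). The second sum remains in $E$. The first becomes $c_b(\partial_jv_{\sigma(j)})^t\eta_{\sigma(j),b+t}$ plus terms with smaller second index. By induction on $t$, every $\eta_{\sigma(j),\beta}$ lies in $E$.

This holds for every $j$. The differentials of $z$ and of all the $g_{l,\beta}$ thus span a space of dimension at most $\nu+k(N+1)\le M$. So the field $\mathcal K_0$ generated by these elements over $\mathcal F$ has transcendence degree at most $M$ over $\mathcal F$. By (A.2), it is closed under $V$.

Let $\xi$ be $v_{\sigma(j)}$ or $g_{\sigma(j),0}$. For $i\ne j$, the derivation $\partial_i$ annihilates $\xi$ and all its $\partial_j$-derivatives. On these elements, therefore, $\partial_j=V/F_j$, where $F_j\neq0$ by activity. Hence $\xi,\partial_j\xi,\dots,\partial_j^M\xi$ lie in $\mathcal K_0$, and are algebraically dependent over $\mathcal F$. Multiplying the $2k$ resulting relations and clearing denominators gives a non-zero polynomial $P$ over $A$ such that $P(\xi,\dots,\partial_j^M\xi)=0$ in all $2k$ cases.

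For each non-zero $P$, the existence of a permutation $\sigma$ as above satisfying these equations is a first-order statement. By Lemma A.1, finitely many polynomials cover all state maps when $(f,p)$ is generic. Replace $P$ by their product, and include one of its non-zero coefficients as a factor of $\Delta$.

After evaluation at $(f,p)$, the coefficients of $P$ are analytic on the whole box of states. Since $\xi$ depends only on $X_j$, its equation extends analytically to all values of the other states. Fix those states at values where some coefficient is not identically zero in $X_j$. This choice depends only on $(f,p)$, and it gives $P_j$. ∎

### A.7 Proof of Proposition 6.1

Put $u=X_n$, $P(\lambda)=\prod_{j\le i}(\lambda+d_j)$ and $Q(\lambda)=\prod_{j>i}(\lambda+d_j)$. The quantities $u,Vu,\dots,V^{n-1}u$ are linear coordinates on the state space, and the model is equivalent to
$$
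Y=Q(V)u,\qquad P(V)Y=f(u). \tag{A.7}
$$
In particular, $f$ is active, and all the listed alternatives give the same outputs.

*Part (i).* By Theorem 3.1, a state map has $\tilde X_n=\varphi(u)$. Hence $\tilde Q(V)\varphi(u)=Q(V)u$. Both polynomials are monic of degree $n-i$, and $1\le n-i\le n-1$. Comparing coefficients of $V^{n-i}u$ gives $\varphi'=1$, so $\varphi(u)=u+b$.

The identity now reads $(\tilde Q-Q)(V)u+\tilde Q(0)b=0$. Thus $\tilde Q=Q$, and $b=0$ because $Q(0)\neq0$ generically. The second equation in (A.7) then gives
$$
\bigl((\tilde P-P)Q\bigr)(V)\,u=\tilde f(u)-f(u). \tag{A.8}
$$
The polynomial $(\tilde P-P)Q$ has degree at most $n-1$, and the right-hand side depends only on $u$, so this polynomial is constant. Since $\deg Q\ge1$, it is zero. Hence $\tilde P=P$ and $\tilde f=f$.

*Part (ii).* Here $u$ is observed and $Q=1$. Equation (A.8) gives $\tilde P-P=\kappa$ and $\tilde f(u)-f(u)=\kappa u$ for a constant $\kappa$. Generically, $P$ has simple real roots, and so does $P+\kappa$ for small $\kappa$. ∎

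### A.8 Proof of Proposition 6.2

We first check activity. Let $r$ be the length of a shortest path from node $i$ to node 1. The derivative $Y_r$ involves only nodes at distance at most $r$ from node 1. Induction on $r$ therefore gives
$$
\partial_iY_r=h'(X_1)\sum_{\text{shortest paths}}\ \prod_{b\to a\text{ on the path}}f'_{ab}(X_b).
$$
This is a sum of distinct monomials, so it is non-zero in $\mathcal F$. If no output derivative involved an edge function $f_{ij}$, then (A.5), with $B=\partial_i$, would give $\partial_iY_r=0$. Every right-hand side is non-zero, so all edge functions are active, as is $h$. Each state is consequently the argument of an active function.

Suppose that the rival reproduces the outputs. By Lemma 2.2 and Theorem 3.1, there is a state map with $Z_{\sigma(j)}=\varphi_j(X_j)$ for each $j$, where $\varphi_j$ is non-constant. The map $\sigma$ is injective, so $\nu=n$ and $\sigma$ is a permutation. Generically $h$ is non-constant, so $h(X_1)=g_0(Z_1)$ forces $\sigma(1)=1$. The rival's equations become
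$$
\varphi_i'(X_i)\sum_jf_{ij}(X_j)=\sum_jg_{\sigma(i)\sigma(j)}(\varphi_j(X_j)).
$$
Choose an edge $j\to i$ with $j\neq i$, and apply $\partial_i\partial_j$. This gives $\varphi_i''(X_i)f_{ij}'(X_j)=0$. Generically $f_{ij}'\not\equiv0$, so $\varphi_i(x)=a_ix+b_i$ with $a_i\ne0$. Separating variables in the displayed identity yields the stated relations, with $\sum_jc_{ij}=0$.

Conversely, those relations make $Z_{\sigma(i)}=a_iX_i+b_i$ a state map. ∎
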